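# Hairpin prevention by codon choice: feasibility and cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Codon optimization models can forbid hairpins, that is, pairs of reverse-complementary substrings, but nothing guarantees that a protein has an encoding that meets these constraints. We study this question for perfect Watson–Crick stems. Under the standard genetic code, a linear-time rule encodes every protein, however long, with no stem of more than 10 base pairs, while some proteins force a stem of 8. For an arbitrary triplet code, the longest unavoidable stem is bounded, logarithmic or linear in the protein length, and we characterize the three cases. In the bounded case, for all large k, any gene of n codons can be freed of stems of length k by O(n/k) synonymous substitutions. For the standard code, with no limit on loop length, this order is optimal.

*Keywords:* Codon Optimization, Motif Engineering, Hairpins, Genetic Code

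## 1. Introduction

A protein can be encoded by exponentially many genes, and gene design uses this freedom to improve expression and to control motifs (Skiena, 2001; Condon and Thachuk, 2012). Arbib et al. (2020) model the task by 0-1 linear programming. In their §4.2 they propose to prevent hairpins by inequalities

$$y_i^{\mu}+y_{i+p}^{\bar\mu}\le 1, \tag{1}$$

which forbid a motif μ and its reverse complement at prescribed distances.

Suppose that (1) is written for all motifs of length k and all distances at which the two copies are disjoint. *Does every protein still have an encoding, and how far from the preferred one must it be?* The answer is not evident. The first two bases of most codons are dictated by the protein, Methionine and Tryptophan leave no choice at all, and a long protein may contain every short peptide.

Previous work follows two lines. The first optimizes the structure of the gene for a given protein, from Cohen and Skiena (2003) to Fornace et al. (2026) and Lin and Yu (2026). The second studies hairpin-free words with no protein to encode (Kari et al., 2006; Milenkovic and Kashyap, 2006). The closest result is by Nguyen et al. (2023), who construct codes of positive rate that avoid stems of any fixed length. They also avoid stems of length 3 log₂N + 4 in words of length N with one redundant symbol. Their encoders choose bases freely, so they do not preserve a protein. With the protein fixed, we know of no general guarantee beyond the logarithmic one given by a random choice of codons.

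We show that an absolute constant suffices for the standard code, identify the codes for which this happens, and find the order of the cost. We do not determine the best constant, which is 8, 9 or 10.

Section 2 states the problem. Section 3 treats the standard code, and Section 4 classifies all codes. Section 5 bounds the cost, using a lemma proved in the Appendix. Section 6 concludes.

## 2. Basics of hairpin prevention

Let 𝓑 = {A, C, G, T}, with complementary pairs A–T and C–G. We write $\bar w$ for the reverse complement of a word w.

A *code* assigns disjoint nonempty sets of triplets, the *codons*, to the elements of a set 𝒜 of amino acids. A *protein* is a word over 𝒜, without stop signal, and a *gene* is a concatenation of codons. A *substitution* replaces a codon by another one for the same amino acid.

**Definition 2.1.** A *hairpin with stem k* consists of disjoint occurrences of words w and $\bar w$ of length k, called its *arms*. The bases between the arms form the *loop*. The reflection that exchanges the arms maps each part of one arm to its *mirror* in the other.

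**Problem 2.2.**
*Given:* a protein π and an integer k.
*Find:* an encoding of π that has no hairpin with stem k.

Let h(n) be the largest k for which Problem 2.2 is infeasible for some protein of length n (zero if there is no such k).

**Example 2.3.** In the standard code, Histidine has the codons CAT and CAC. The reverse complement of (CAT)ʲ is (ATG)ʲ, the only encoding of Metʲ. The reverse complement of (CAC)ʲ lies in (TGG)ʲ⁺¹, the only encoding of Trpʲ⁺¹. Hence no table with one codon per amino acid keeps stems bounded. □

## 3. The standard code

**Theorem 3.1.** *Under the standard code, every protein has an encoding, computable in linear time, in which no word of length 11 occurs together with its reverse complement. Moreover, 8 ≤ h(n) ≤ 10 for all n ≥ 21.*

### 3.1. An unavoidable stem

Let α = Met Met His His Met Val, encoded as ATG ATG CAy CAy′ ATG GTz with y, y′ ∈ {T, C}.

- If y = T, the encoding contains GATGCATC, which is its own reverse complement.
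- If y = C and y′ = T, it contains CCATATGG, which has the same property.
- If y = y′ = C, it contains CACCACAT, whose reverse complement ATGTGGTG occurs in the encoding of Met Trp Trp.

Consider the protein ααα Met Trp Trp, of length 21. Either some copy of α falls in the third case, or two copies fall in the same case. Thus every encoding has a hairpin with stem 8, and its loop has between 4 and 40 bases. This proves the lower bound.

### 3.2. The encoding rule

The *head* of a codon is its first two bases. A codon *precedes* q if the next codon has head q. Let 𝓗 = {TA, GA, GC}, and call a head *ordinary* if it is neither in 𝓗 nor AG. Table 1 gives the rule. The last amino acid is treated as preceding TG.

**Table 1.** The encoding rule.

| Amino acid | before 𝓗 | before AG | before an ordinary head |
|---|---|---|---|
| Tyr | TAC | TAC | TAT |
| Asn | AAC | AAC | AAT |
| Asp | GAC | GAC | GAT |
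| Ser | TCC | AGC | AGT |
| Pro | CCC | CCG | CCG |
| Thr | ACC | ACG | ACG |
| Cys | TGC | see (C) | TGT |
| His | CAC | CAC | see (H) |

| Amino acid | codon |
|---|---|
| Ala | GCC before TA, GA, GC, GG, GT; otherwise GCT |
| Gly | GGT before AA; otherwise GGG |
| Val | GTC before GA; otherwise GTT |
| Leu | TTA before AT; otherwise TTG |
| Ile | ATA before AT, GA; ATC before AA, AC, AG; otherwise ATT |
| Met, Trp, Phe, Lys, Gln, Glu, Arg | ATG, TGG, TTT, AAG, CAG, GAG, AGA, respectively |

- **(C)** Use TGT if the previous codon ends in G, and TGC otherwise.
- **(H)** Use CAT if the previous codon is AAG, CAG, GAG, AGA, CAC, CCG or ACG, and CAC otherwise.

Only Serine has a variable head, and that head is TC exactly when the next amino acid is Tyr, Asp, Glu or Ala. So the protein determines all heads, and the codons can be written from left to right. Call the resulting gene σ.

Listing the codons that can precede CA, we obtain:

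- **(F)** If CAC precedes an ordinary head, then the previous codon, if any, ends in T or is ATG, TTG, TGG or GGG.

### 3.3. Correctness

Suppose that w and $\bar w$ occur in σ, possibly overlapping, with |w| = 11. The reflection between them preserves exactly one of the three positions within a codon. We exclude the three cases in turn. Vertical bars mark codon boundaries.

**Lemma 3.2.** *The reflection does not pair second bases with second bases.*

*Proof.* If it does, codons are mirrored onto codons. Then σ contains consecutive codons $c_1c_2c_3$, and also $\bar c_3\bar c_2\bar c_1$. The complementary pairs among the codons of Table 1 are

ATG/CAT, ATA/TAT, ATC/GAT, ATT/AAT, AAC/GTT, GAC/GTC, AGC/GCT, CCC/GGG, ACC/GGT.

We claim that the dicodons $cd$ and $\bar d\bar c$ cannot both occur when c is the left member of a pair. This suffices, since the claim applies to $c_2c_3$ or to $\bar c_2\bar c_1$. Both d and $\bar d$ must belong to the list.

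If c = ATG, then $\bar d$ is followed by CAT. By (H), $\bar d$ is not in the list.

The remaining cases are tabulated below. The second column gives the listed codons that can follow c; note that CAT never follows ATT. By Table 1, no codon in the third column precedes a head in the fourth.

| c | d | $\bar d$ | head of $\bar c$ |
|---|---|---|---|
| ATA | ATG, ATA, ATC, ATT, GAT, GAC | CAT, TAT, GAT, AAT, ATC, GTC | TA |
| ATC | AAT, AAC, ACC, AGC | ATT, GTT, GGT, GCT | GA |
| ATT | TAT, GTT, GTC, GCT, CCC, GGG, GGT | ATA, AAC, GAC, AGC, GGG, CCC, ACC | AA |
| AAC, GAC, AGC, CCC, ACC | TAT, GAT, GAC, GCT, AGC | ATA, ATC, GTC, AGC, GCT | GT, GC, GG |

This proves the claim. □

**Lemma 3.3.** *The reflection does not pair first bases with first bases.*

*Proof.* If it does, w and $\bar w$ contain the words

$$v=z_0\,|\,x_1y_1z_1\,|\,x_2y_2z_2\,|\,x_3y_3,\qquad \bar v=\bar y_3\,|\,\bar x_3\bar z_2\bar y_2\,|\,\bar x_2\bar z_1\bar y_1\,|\,\bar x_1\bar z_0 .$$

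These have the same shape, so their roles can be exchanged.

Call a codon xyz followed by the base x′ *live* if, somewhere in σ, the codon $\bar x'\bar z\bar y$ is followed by $\bar x$. The latter codon is its *partner*, and is live as well. The four whole codons displayed above are live. The following are not live:

- Codons ending in TG or TT, because no codon used ends in CA or AA.
- Codons ending in CC. They are followed by T or G, and AGG and CGG are unused. Hence codons ending in GG are not live either.
- ATC and GTC, whose partners TGA and CGA are unused. Hence AGA is not live either.
- ATA, whose partner would be CTA, or TTA followed by T.
- GGT, whose partner would be TAC followed by C.
- AAG, CAG and GAG unless followed by C, and GCT if followed by A. Indeed, GCT is the only codon used that ends in CT, and TAG is unused.

In particular, no live codon has head AT. If $x_2y_2z_2$ were TTA, the first whole codon of $\bar v$ would also be TTA, and the second would have head AT. So $x_2y_2z_2\ne$ TTA, and the same holds in $\bar v$.

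By symmetry, assume that $x_2\in\{\mathrm T,\mathrm G\}$. The list above leaves two cases.

*Case $x_2y_2\in$ 𝓗.* Every live codon that precedes a head in 𝓗 ends in C, so $z_1=\mathrm C$. Since CG is not a head in Table 1, we get $\bar x_2\bar z_1=\mathrm{AG}$ and $x_2y_2=\mathrm{TA}$. The first whole codon of $\bar v$ is therefore live, ends in T and precedes AG. It must be TGT.

*Case $x_2y_2=\mathrm{TG}$.* If $z_1=\mathrm C$, the first whole codon of v ends in C and precedes an ordinary head. If $z_1\neq\mathrm C$, the first whole codon of $\bar v$ does. The only live codon with this property is CAC.

After exchanging v and $\bar v$ if necessary, $x_1y_1z_1$ is either TGT preceding AG, or CAC preceding an ordinary head. In the first event, (C) gives $z_0=\mathrm G$, so in $\bar v$ the codon TAC precedes AC. In the second, (F) gives $z_0\in\{\mathrm T,\mathrm G\}$, so in $\bar v$ a codon ending in GT precedes GA or GC. Table 1 allows neither. □

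**Lemma 3.4.** *The reflection does not pair third bases with third bases.*

*Proof.* Call a codon pz, with head p and preceding q, *linked* if somewhere in σ the codon $\bar q\bar z$ precedes $\bar p$. One of these two codons ends in A or C, so we examine such codons.

- AGA is not linked, because CT is not a head.
- TTA is not linked, because ATT never precedes AA.
- ATA is not linked, because ATT never precedes AT and TCT is unused.
- A codon ending in C and preceding TA, GA, GC or AG is not linked, because TAG, TCG, GCG and CTG are unused.
- ATC before AA or AC is not linked, because TTG never precedes AT and GTG is unused.
- GCC before GG or GT is not linked, because CCG and ACG never precede GC.

So a linked codon is of *type 1* (CAC preceding an ordinary head) or of *type 2* (ending in G and preceding TG). The reflection exchanges the two types.

Take two consecutive codons that lie in w, or in $\bar w$, together with the next head. Both are linked. By (H), they are not both of type 1. If the first is of type 2, then the second has head TG and is also of type 2, so the reflection gives two consecutive codons of type 1. Hence their types are 1 and 2, in this order.

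It follows that w does not consist of three codons and a head. The other two possible shapes are reflections of each other, so we may assume that

$$w=yz\,|\,\mathrm{CAC}\,|\,p\mathrm G\,|\,\mathrm{TG}z',\qquad \bar w=\bar z'\,|\,\mathrm{CAC}\,|\,\bar p\mathrm G\,|\,\mathrm{TG}\bar z\,|\,\bar y .$$

Since TGA is unused, z ≠ T. By (F), z = G and y ∈ {T, G}. Then in $\bar w$ the codon TGC comes after a codon ending in G and is followed by A or C. Table 1 and rule (C) exclude this. □

Lemmas 3.2–3.4 complete the proof of Theorem 3.1. A terminal stop costs at most one more base pair: append Trp to the protein, encode, and change the final TGG to TGA.

## 4. Arbitrary codes

Call an amino acid and its codons *rigid* if it has only one codon, and *flexible* otherwise. A *rigid word* is a substring of a concatenation of rigid codons.

**Definition 4.1.** A protein is *trapped* if the reverse complement of each of its encodings is a rigid word.

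Substrings of trapped proteins are trapped. A trapped protein cannot avoid pairing with suitable rigid stretches placed elsewhere in the gene. The next theorem shows that this is the only obstruction to bounded stems.

**Theorem 4.2.** *For every code, exactly one of the following holds.*

*(i) There are arbitrarily long trapped proteins made of rigid amino acids, and h(n) = Θ(n).*

*(ii) There are arbitrarily long trapped proteins, those made of rigid amino acids have bounded length, and h(n) = Θ(log n).*

*(iii) Trapped proteins have bounded length, and h(n) = O(1).*

We first show that, outside case (i), every stem contains many flexible codons.

**Lemma 4.3.** *Suppose that no protein of m rigid amino acids is trapped. Let D be a run of ℓ codons within an arm of a hairpin. Then D and its mirror together contain at least ⌊ℓ/(m+2)⌋ whole flexible codons.*

*Proof.* Take ⌊ℓ/(m+2)⌋ disjoint segments of m+2 codons in D. If a segment has only rigid codons, the mirror of its m inner codons is not a rigid word. Some codon that meets this mirror is therefore flexible, and it lies within the mirror of the segment. □

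*Proof of Theorem 4.2.* In case (i), take a trapped protein of ℓ rigid amino acids. The reverse complement of its only encoding lies in a concatenation of ℓ+1 rigid codons. Joining the two proteins gives h(2ℓ+1) ≥ 3ℓ. Since h is nondecreasing and h(n) ≤ 3n/2, we get h(n) = Θ(n).

In case (ii), append to a trapped protein of length ℓ all proteins of ℓ+1 rigid amino acids. The result has length $2^{O(\ell)}$, and each of its encodings has a stem of length 3ℓ. Hence h(n) = Ω(log n).

For the upper bound, choose codons independently and uniformly. Fix two disjoint intervals of length k that form a hairpin in some encoding. By Lemma 4.3, one of them contains Ω(k) whole flexible codons. Given the other interval, each of these codons must take a prescribed value. So the hairpin appears with probability $2^{-\Omega(k)}$. A union bound over the O(n²) pairs of intervals gives h(n) = O(log n).

Case (iii) follows from Theorem 5.1 below. □

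**Example 4.4.** All three cases occur close to the standard code.

- The standard code is in case (iii), by Theorem 3.1.
- Deleting either Histidine codon gives case (i), by Example 2.3.
- Adding TGA as the only codon of a 21st amino acid, formally Selenocysteine, gives case (ii). The reverse complement of any encoding of Hisʲ lies in a concatenation of the codons TGA and TGG, so Hisʲ is trapped. Every rigid codon contains G and none contains C, so no protein made of rigid amino acids is trapped. □

## 5. The cost of hairpin prevention

The rule of Section 3 ignores codon bias. If longer stems are tolerated, one can instead start from any preferred gene and change very little.

**Theorem 5.1.** *Suppose that the trapped proteins of a code have bounded length. There are constants c and k₀, depending only on the code, with the following property. For every k ≥ k₀, every gene of n codons can be turned, by at most cn/k substitutions, into a gene that has no hairpin with stem k.*

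The plan is to give each stretch of the gene a mark that the opposite strand lacks. The same principle underlies the symbol-composition codes of Nguyen et al. (2023). Here the marks must be reachable by a few substitutions from any gene, even a nearly rigid one.

Fix m such that no protein of length m is trapped, and let ε = 1/(4(m+2)). Let L be a large integer. All implied constants depend only on the code.

A *block* is a gene of L codons. It is *rich* if at least εL of its codons are flexible. The *core* of a word of 3L bases, read as L triplets, is what remains after deleting its initial and final runs of rigid codons.

A *triple* is a concatenation B⁻BB⁺ of three blocks with B rich. Cut B between two codons into two *halves*, each with at least ⌊εL/2⌋ flexible codons. A *window* is an interval of 3L bases in the triple that contains one of the halves.

**Lemma 5.2.** *For all large L there is a set Z of words such that:*

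*(a) at most five substitutions bring the core of any block into Z;*

*(b) in any triple, O(1) substitutions in B bring the core of B into Z, while leaving the core of $\overline W$ outside Z for every window W.*

The lemma is proved in the Appendix.

*Proof of Theorem 5.1.* Let L = ⌊k/24⌋. Cut the gene into blocks, leaving a final remainder of fewer than L codons unchanged. Among the rich blocks that have two neighbours, choose a maximal set of pairwise nonadjacent ones, and call them *guards*.

Apply (a) to every block that is not a guard. Then apply (b) to every guard, whose neighbours are by now final. This takes O(n/L) substitutions, and every block has its core in Z.

Suppose that a hairpin with stem k remains. One arm contains seven consecutive blocks; let D be the middle one. The mirror of D meets at most two blocks. By Lemma 4.3, D or one of these two blocks has at least ⌊L/(m+2)⌋/3 ≥ εL flexible codons, and so is rich. By maximality, that block or one of its neighbours is a guard B. Both D and its mirror are at least three block lengths from the ends of their arms, so B and its two neighbours lie in one arm.

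Reflect the block boundaries of the other arm. They land 3L bases apart, so at most one falls in the interior of B. Hence some window W of this guard is the mirror of a block. That block is $\overline W$ and its core is in Z, contradicting (b). □

Recall that the Codon Adaptation Index (CAI) of Sharp and Li (1987) is the geometric mean of the fitness numbers of the codons used. The best codon of each amino acid has fitness 1.

**Corollary 5.3.** *Consider the standard code with loops of unrestricted length, and let k → ∞.*

*(a) The worst-case fraction of codons that must be substituted to remove all hairpins with stem k is Θ(1/k).*

*(b) Fix positive fitness numbers, unequal for the two Histidine codons. The infimum, over all proteins, of the best CAI attainable without such hairpins is 1 − Θ(1/k).*

*Proof.* Theorem 5.1 gives the upper bound in (a). Applied to a gene with CAI 1, it leaves a CAI of at least $\tau^{c/k}=1-O(1/k)$, where τ is the least fitness number.

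Conversely, let j = ⌈k/3⌉ and n > j, and take the protein Hisⁿ Metⁿ Trpⁿ. By Example 2.3, a feasible encoding has no j consecutive equal Histidine codons. It therefore uses each of the two at least ⌊n/j⌋ times.

So the gene (CAT)ⁿ(ATG)ⁿ(TGG)ⁿ needs at least ⌊n/j⌋ substitutions. Also, the CAI of a feasible encoding is at most $\rho^{\lfloor n/j\rfloor/(3n)}=1-\Omega(1/k)$, where ρ < 1 is the smaller Histidine fitness. □

## 6. Conclusion

Under the standard code, the hairpin constraints, taken alone, are satisfiable for every protein when k ≥ 11, and not for every protein when k ≤ 8. The cases k = 9 and k = 10 remain open. As k grows, the worst-case cost of the constraints decreases as 1/k. The proof of this last fact is probabilistic, and its constants are not intended for practical use.

The restriction to Watson–Crick pairs is essential. If G–T wobble pairs are admitted, both Histidine codons pair with GTG. Every encoding of Hisʲ Trpʲ⁺¹ then has a stem of length 3j.

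## 7. Appendix: Proof of Lemma 5.2

Read a word u as a sequence of triplets, and call a triplet *soft* if it is not a rigid codon. Let f(u) be the number of soft triplets. Put δ(u) = 1 if f(u) < 1000, and δ(u) = f(u)⁻³ otherwise. Steps 1–3 are carried out once for each of the at most $4^{9L}$ triples, before Z is chosen.

**Step 1: candidates.** In each half of B, take 1000 segments of m codons at the left end and one at the right end, with consecutive segments at least one codon apart. Re-encode each segment so that its reverse complement is not a rigid word. This is possible by the choice of m, and takes O(1) substitutions.

Let W be a window containing that half. In $\overline W$, the image of each segment meets a soft triplet, and different segments give different triplets. Thus $f(\overline W)\ge1000$. Moreover, the core of $\overline W$ contains the image of the stretch between the left segments and the right one. Both facts survive any changes outside the segments.

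In this stretch of each half, choose eight disjoint groups of s = ⌊εL/25⌋ flexible codons, and fix one substitution for each of these codons. A *candidate* a performs one substitution in each of the sixteen groups, so there are s¹⁶ candidates.

Let u(a) be the resulting core of B. Let U(a) be the set of resulting cores of $\overline W$, over the O(L) windows W. All the words u(a) encode the same protein, so δ(u(a)) has a common value δ₀ ≥ L⁻³.

**Step 2: the cores of windows have small total weight.** Fix a candidate a, an integer f ≥ 1000, and one of the three frames in which a window can start. Consider the windows W in this frame with $f(\overline W)=f$.

A minimal cover of their union by such windows covers each point at most twice, so it has at most six members. The union therefore contains at most 6f soft triplets. A core with f soft triplets is determined by the position of its first one. Hence U(a) has at most 18f words with f soft triplets, and

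$$\sum_{u\in U(a)}\delta(u)\le\sum_{f\ge1000}\frac{18}{f^2}<\frac1{50}. \tag{2}$$

**Step 3: removing coincidences.** First discard the candidates with u(a) ∈ U(a). The word u(a) occupies a fixed interval K that contains all the groups. For a discarded candidate, one of O(L) reflections i ↦ r − i sends every position of K to a position holding the complementary base.

Fix an r that works for some candidate. Before the sixteen substitutions, this complementarity fails in only O(1) codons of K. Let Δ consist of these codons and of the at most two codons that meet their own reflection.

For any candidate that works for r, a substituted codon outside Δ has a changed base whose reflected base is also changed. So its reflection meets another substituted codon. The reflection of a codon meets at most two codons. Thus the sixteen codons split into singletons in Δ and at most eight connected clusters, each determined up to O(1) possibilities by one member. There are O(s⁸) such candidates, so we discard O(Ls⁸) in all.

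Next, say that a and a′ *conflict* if {u(a)} ∪ U(a) meets {u(a′)} ∪ U(a′). Given a, there are O(L³) ways to specify the common word, the window (or B itself) from which a′ obtains it, and its position there. By Step 1, these data determine eight of the sixteen choices of a′. So a conflicts with O(L³s⁸) candidates.

A greedy selection now gives a family F of Ω(s⁸/L³) = Ω(L⁵) undiscarded candidates, no two of which conflict. Put

$$t=\lceil\delta_0|F|/2\rceil=\Omega(L^2).$$

**Step 4: choosing Z.** For each protein P of length at most L, including the empty one, select each encoding u independently with probability δ(u). Let $E_P$ be the event that both of the following hold.

1. Every encoding of P is within five substitutions of a selected one.
2. For every triple whose words u(a) encode P, at least t of the words u(a) with a ∈ F are selected.

Let P have f flexible amino acids. Condition 1 is certain if f < 1000. Otherwise it fails with probability at most

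$$64^f\exp\Big(-\tbinom f5 f^{-3}\Big)<\tfrac14 .$$

By the Chernoff bound, condition 2 fails with probability at most $4^{9L}e^{-\Omega(L^2)}$, which is below 1/4 for large L. Hence $\Pr(E_P)\ge1/2$.

For each P independently, make the selection conditioned on $E_P$. Let Z be the set of all selected words. Condition 1 gives part (a) of the lemma. Conditioning costs a factor of at most 2 for each protein involved, so every set S of words satisfies

$$\Pr(S\subseteq Z)\le\prod_{u\in S}2\delta(u). \tag{3}$$

**Step 5: a good candidate survives.** Call a ∈ F *spoiled* if u(a) ∈ Z and U(a) meets Z. To witness t spoiled candidates, choose u(a) and one word of U(a) for each. By Step 3, these 2t words are distinct. By (2) and (3), a given triple has t spoiled candidates with probability at most

$$\binom{|F|}{t}\Big(2\delta_0\cdot\frac{2}{50}\Big)^{t}\le\Big(\frac{2e}{\delta_0}\cdot\frac{4\delta_0}{50}\Big)^{t}<2^{-t}.$$

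Since t = Ω(L²) and there are at most $4^{9L}$ triples, some Z leaves fewer than t spoiled candidates in every triple. By condition 2, every triple then has a candidate with u(a) ∈ Z and U(a) ∩ Z = ∅. This is part (b). □
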